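\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3truecm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\title[The $\Gamma$-limit of entropic transport]{The $\Gamma$-limit of entropic optimal transport for Borel costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We identify the $\Gamma$-limit of the two-marginal entropic transport functionals, as the regularization vanishes, for every Borel cost $c$ with values in $[0,+\infty]$. Unless the functionals are identically infinite, the limit is the transport functional of a cost $c_*$, obtained by relaxing $c$ along measurable rectangles. The entropic potentials are precompact in measure, and strongly in $L^1$ if $c$ is integrable. Their limits are Kantorovich potentials for $c_*$. The relaxation along balls proposed in earlier work can give the wrong limit, even for bounded lower semicontinuous costs. With more marginals our results hold for almost everywhere finite costs under a tail condition of order $o(1/t)$. With a tail of order $1/t$ the limit need not be a transport functional.
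\end{abstract}

\maketitle

\section{Introduction}

Fix Borel probability measures $\mu$ and $\nu$ on Polish spaces $X$ and $Y$, put $P:=\mu\otimes\nu$, and let $c:X\times Y\to[0,+\infty]$ be a Borel function. The set $\Pi$ of transport plans between $\mu$ and $\nu$ is compact and metrizable in the narrow topology. For $\eps>0$ and $\gamma\in\Pi$ set
\begin{equation}\label{eq:Ceps}
\cC_\eps(\gamma):=\int c\,d\gamma+\eps\cH(\gamma),\qquad
\cH(\gamma):=\begin{cases}\int p\log p\,dP&\text{if }\gamma=pP,\\+\infty&\text{if }\gamma\not\ll P.\end{cases}
\end{equation}
We study the behaviour, as $\eps\to0$, of the entropic transport problem
\begin{equation}\label{EOT}\tag{EOT}
m_\eps:=\min_{\gamma\in\Pi}\cC_\eps(\gamma).
\end{equation}

For continuous costs much is known. Results on $\Gamma$-convergence to $\int c\,d\gamma$, covering the quadratic cost, are in \cite{Leo,CDPS}, and the limit plans are studied without integrability assumptions in \cite{BGN}. For continuous $c\in L^1(P)$, Nutz and Wiesel \cite{NW} proved that the potentials of \eqref{EOT} are strongly precompact in $L^1$ and that their limits are Kantorovich potentials. Since \eqref{EOT} ignores the values of $c$ on $P$-null sets, convergence to the original problem fails for general costs. The identification of the limit is left as an open question in \cite{NW}, after Example 5.2.

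Brizzi, De Pascale and Kausamo \cite{BDK} took up this question for lower semicontinuous costs whose averages $\int c(x,\cdot)\,d\nu$ and $\int c(\cdot,y)\,d\mu$ are uniformly bounded. They proved that $m_\eps$ tends to the value of the dual problem with constraint $u\oplus v\le c$ $P$-a.e., where $(u\oplus v)(x,y):=u(x)+v(y)$, and that the potentials converge weakly$^*$ along subsequences. Brannan and Gerolin \cite[Theorems 1.5 and 1.6]{BG} have recently extended this to Borel costs $c\in L^1(P)$, with weak $L^1$ compactness of the potentials. They also show that $\lim m_\eps$ is the infimum of the cost over absolutely continuous plans. (They allow an integrable lower bound $\phi\oplus\psi$, which can be subtracted from $c$.)

These statements describe the limit value, but not the limit functional or the limit plans. The main result of \cite{BDK}, Theorem 4.8 in the arXiv version, asserts that minima and minimizers converge to those of the transport problem with cost
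\begin{equation}\label{eq:tilde}
\tilde c(z):=\sup\{t:\ c>t\ \ P\text{-a.e. on some ball centred at }z\}.
\end{equation}
This assertion needs a correction.

\begin{example}\label{ex:main}
Let $\mu=\nu$ be the Lebesgue measure on $[0,1]$. Take nondegenerate closed intervals $I_n\subset[0,1]$ with dense union and total length at most $1/2$. Put $K:=[0,1]\setminus\bigcup_nI_n$ and $G:=\bigcup_nI_n\times I_n$, and let $\Delta$ be the diagonal. Define $c=0$ on $G\cup\Delta$ and $c=1$ elsewhere.

The lengths of the $I_n$ tend to zero, so $G\cup\Delta$ is closed and $c$ is bounded and lower semicontinuous. A ball centred in $G\cup\Delta$ meets $G$ in a set of positive measure. Hence $\tilde c=c$ and $\min_\Pi\int\tilde c\,d\gamma=0$. On the other hand, a plan $\gamma\ll P$ does not charge $\Delta$, so its cost is at least $\gamma(K\times Y)=\mu(K)$. Thus $m_\eps\ge1/2$ for every $\eps$.

The step of \cite{BDK} that fails is the reduction to continuous potentials in the proof of Proposition 4.4. Here the pair $(1_K,0)$ satisfies $u\oplus v\le c$ $P$-a.e., whereas every continuous pair with this property has $u(x)+v(x)\le0$.
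\end{example}

The remedy is to use \emph{rectangles}, that is, products of Borel sets, in place of balls. A set is \emph{marginally null} if it lies in $(A\times Y)\cup(X\times B)$ with $\mu(A)=\nu(B)=0$. No plan charges such a set, and we write \emph{m.a.e.} for ``outside a marginally null set''. A set is \emph{$\omega$-open} if it coincides m.a.e. with a countable union of rectangles. A Borel function $f$ with values in $(-\infty,+\infty]$ is \emph{$\omega$-l.s.c.} if all the sets $\{f>t\}$ are $\omega$-open. Marginally null and $\omega$-open sets come from operator theory \cite{Arv,EKS}; see also the virtual continuity of \cite{VZP}. We define
\begin{equation}\label{eq:star}
c_*:=\text{the largest $\omega$-l.s.c. function $f$ such that $f\le c$ $P$-a.e.}
\end{equation}
and $\cC_*(\gamma):=\int c_*\,d\gamma$. Here ``largest'' is meant m.a.e., and $c_*$ is constructed in Proposition \ref{prop:envelope}. It is an almost everywhere counterpart of the rectified cost of Beiglb\"ock and Pratelli \cite{BP}. Their cost is built from the pointwise constraint $u\oplus v\le c$ and is recovered by partial plans. Here recovery sequences must have the exact marginals and finite entropy.

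With two marginals our only assumption is
\begin{equation}\label{F}\tag{$F$}
\cF:=\Big\{\gamma\in\Pi:\ \int c\,d\gamma+\cH(\gamma)<+\infty\Big\}\ne\emptyset .
\end{equation}
If it fails, then $\cC_\eps\equiv+\infty$ for all $\eps$. If it holds, our main result (Theorem \ref{thm:primal}) is that
\[
\Gamma\text{-}\lim_{\eps\to0}\cC_\eps=\cC_*\quad\text{on }\Pi .
\]
This determines the limit for every nonnegative Borel cost and answers the question of \cite{NW}. No semicontinuity or integrability is required, and $c$ may be infinite on a set of positive measure. Theorem \ref{thm:dual} shows that the potentials converge in measure, along subsequences, to Kantorovich potentials for $c_*$. When $c\in L^1(P)$ the convergence is strong in $L^1$. This upgrades the weak convergence of \cite{BDK,BG} and removes continuity from the compactness theorem of \cite{NW}. For integrable costs, Corollary \ref{cor:criterion} says exactly when the $\Gamma$-limit is the original transport functional.

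The strong compactness does not come from equicontinuity. The two potentials depend on independent variables, so the upper edges of their oscillations still satisfy the dual constraint. Any oscillation would therefore produce an admissible pair with a value above the optimum.

Section \ref{sec:bounds} contains the estimates on the potentials and the treatment of infinite costs, and Section \ref{sec:limit} the passage to the limit. In Section \ref{sec:MM} we prove the same results for $N$ marginals under a tail condition, which includes all integrable costs. We also show that the order of this tail is sharp. The appendices contain the construction of $c_*$ and the compactness lemma, both for any number of marginals.

\section{Uniform bounds and the existence of potentials}\label{sec:bounds}

In this section and the next we assume \eqref{F}. Unless another measure is named, ``a.e.'' and ``in measure'' refer to $P$, $\mu$ or $\nu$. A sequence of real functions $f_k$ is \emph{bounded in measure} if the measure of $\{|f_k|>M\}$ tends to $0$ as $M\to\infty$, uniformly in $k$.

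As a function of the density, $\cC_\eps$ is strictly convex and lower semicontinuous in $L^1(P)$, and its sublevel sets are uniformly integrable. So \eqref{EOT} has a unique solution $\gamma_\eps=p_\eps P$. Young's inequality $qs\le q\log q-q+e^s$ gives, for Borel $g\ge0$,
\begin{equation}\label{eq:young}
\int g\,d\pi\le\cH(\pi)-1+\int e^g\,dP .
\end{equation}
The next lemma is essentially the first variation argument of Csisz\'ar \cite{Csi}.

\begin{lemma}\label{lem:variation}
Let $\pi\in\cF$. Then $\pi\ll\gamma_\eps$, the function $w_\eps:=c+\eps\log p_\eps$ belongs to $L^1(\pi)$, and
\begin{equation}\label{eq:variation}
\int w_\eps\,d\pi\ge\int w_\eps\,d\gamma_\eps=m_\eps,\qquad
\int(w_\eps-c)^+d\pi\le\eps\big(1+\cH(\pi)\big).
\end{equation}
In particular, $(w_\eps)_{\eps\le1}$ is bounded in $L^1(\pi)$.
\end{lemma}

\begin{proof}
Write $p=p_\eps$, $\pi=qP$ and $h(s)=s\log s$. The quotients $(h(p+t(q-p))-h(p))/t$, $0<t\le1$, are bounded above by $h(q)-h(p)\in L^1(P)$. As $t\downarrow0$ they decrease to $(1+\log p)(q-p)$, understood as $-\infty$ where $p=0<q$ and as $0$ where $p=q=0$. By minimality and monotone convergence,
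\[
0\le\int c\,d(\pi-\gamma_\eps)+\eps\int(1+\log p)(q-p)\,dP .
\]
The last integrand is therefore integrable. Hence $q=0$ a.e. on $\{p=0\}$, $\log p\in L^1(\pi)$, and the first inequality in \eqref{eq:variation} holds. The second is \eqref{eq:young} with $g=(\log p)^+$. Finally, $m_\eps\ge0$ gives
\[
\int|w_\eps|\,d\pi\le2\int w_\eps^+\,d\pi\le2\int c\,d\pi+2\eps\big(1+\cH(\pi)\big).\qedhere
\]
\end{proof}

By the lemma, the set $S:=\{p_\eps>0\}$ does not depend on $\eps$, up to null sets, and it carries every plan in $\cF$. We fix a Borel version of $S$ on which $c$ is finite.

We now split $S$ into components. Call a pair of Borel sets $(A,B)$ \emph{saturated} if $1_A(x)=1_B(y)$ for a.e. $(x,y)\in S$. Integrating against $\gamma_1$ gives $\mu(A)=\nu(B)$. Saturated pairs are stable under complements and countable unions, so their first members form a $\sigma$-algebra. The sections $S_x$ satisfy $0<\nu(S_x)\le\nu(B)=\mu(A)$ for a.e. $x\in A$. It follows that $\mu$ is purely atomic on this $\sigma$-algebra: a nonatomic part could be cut into arbitrarily small pieces, which would force $\nu(S_x)=0$ a.e. on it.

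We thus obtain finite or countable Borel partitions $(A_j)$ of $X$ and $(B_j)$ of $Y$, with $\mu(A_j)=\nu(B_j)>0$, such that the saturated pairs are, up to null sets, the unions of the \emph{components} $(A_j,B_j)$. Up to a null set,
\[
S\subset\Omega:=\bigcup_jA_j\times B_j .
\]
A pair $(u,v)$ of real Borel functions is \emph{normalized} if $\int_{A_j}\arctan u\,d\mu=0$ for all $j$. Any pair can be normalized by subtracting a constant $a_j$ from $u$ on $A_j$ and adding it to $v$ on $B_j$. This does not change $u\oplus v$ on $\Omega$.

\begin{lemma}\label{lem:tight}
If the pairs $(u_k,v_k)$ are normalized and $u_k\oplus v_k$ is bounded in measure on $S$, then $(u_k)$ and $(v_k)$ are bounded in measure.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence with this property. So we may assume that $u_k$ and $v_k$ generate Young measures $(\alpha_x)$ and $(\beta_y)$ on $\overline\R=[-\infty,+\infty]$; see Appendix \ref{app:young}.

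Let $O_M$ be the set of $(s,t)\in\overline\R^2$ for which $s+t$ is defined and $|s+t|>M$. It is open, so Lemma \ref{lem:product} and \eqref{eq:port} give
\[
\int_S(\alpha_x\otimes\beta_y)(O_M)\,dP\le\sup_kP\big(S\cap\{|u_k\oplus v_k|>M\}\big).
\]
Let $M\to\infty$. For a.e. $(x,y)\in S$, the measure $\alpha_x\otimes\beta_y$ is then concentrated on $\R^2\cup\{(+\infty,-\infty),(-\infty,+\infty)\}$. Being a product, it is either concentrated on $\R^2$, or equal to $\delta_{+\infty}\otimes\delta_{-\infty}$, or equal to $\delta_{-\infty}\otimes\delta_{+\infty}$.

Consequently the pair $(\{x:\alpha_x=\delta_{+\infty}\},\{y:\beta_y=\delta_{-\infty}\})$ is saturated. If it contained the $j$-th component, $\int_{A_j}\arctan u_k\,d\mu$ would have a positive limit. So both sets are null, and the same holds with the signs reversed. Hence $\alpha_x(\R)=\beta_y(\R)=1$ a.e., and by \eqref{eq:port}
\[
\limsup_k\mu(|u_k|\ge M)\le\int\alpha_x(\{|s|\ge M\})\,d\mu\longrightarrow0\qquad\text{as }M\to\infty .
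\]
The same argument applies to $v_k$.
\end{proof}

\begin{corollary}\label{cor:closed}
Let the pairs $(u_k,v_k)$ be normalized, and let $u_k\oplus v_k$ converge in measure on $S$ to a real function $f$. Then there is a normalized pair $(u,v)$, unique up to null sets, with $f=u\oplus v$ a.e. on $S$. Along a subsequence, $u_k\to u$ and $v_k\to v$ in measure.
\end{corollary}

\begin{proof}
Existence and convergence follow from Lemmas \ref{lem:tight} and \ref{lem:upper}. The normalization passes to the limit by dominated convergence. If $(u',v')$ is another such pair, then $(\{u-u'>t\},\{v'-v>t\})$ is saturated for every $t$. So $u-u'$ on $A_j$ and $v'-v$ on $B_j$ are a.e. equal to one constant, which vanishes by the normalization.
\end{proof}

The following factorization is classical \cite{Csi,BL,RT}. We include the proof because we need real-valued potentials with the above normalization.

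\begin{proposition}\label{prop:potentials}
For each $\eps>0$ there is a unique normalized pair $(u_\eps,v_\eps)$ with $w_\eps=u_\eps\oplus v_\eps$ a.e. on $S$, that is,
\[
\gamma_\eps=1_S\,e^{(u_\eps\oplus v_\eps-c)/\eps}\,P .
\]
\end{proposition}

\begin{proof}
Let $V\subset L^1(\gamma_\eps)$ be the space of sums $u\oplus v$ of bounded Borel functions. If $h\in L^\infty(\gamma_\eps)$ annihilates $V$, then $(1\pm th)\gamma_\eps\in\cF$ for small $t>0$, and \eqref{eq:variation} gives $\int w_\eps h\,d\gamma_\eps=0$. By the Hahn--Banach theorem, $w_\eps$ lies in the closure of $V$. Normalize an approximating sequence and apply Corollary \ref{cor:closed}.
\end{proof}

We call $u_\eps$ and $v_\eps$ the \emph{potentials}. They give information only on $S$, while the limit problem involves singular plans. The next result bridges this gap.

\begin{proposition}\label{prop:cycles}
We have $c=+\infty$ a.e. on $\Omega\setminus S$, and every $\gamma\in\Pi$ with $\cC_*(\gamma)<+\infty$ is concentrated on $\Omega$. If $c$ is finite a.e., there is a single component and $S=\Omega=X\times Y$ up to a null set.
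\end{proposition}

\begin{proof}
Write $j\to l$ if $\{c<+\infty\}\setminus S$ meets $A_j\times B_l$ in a set of positive measure. We allow $j=l$.

\underline{Step 1}: there is no cycle $j_1\to\dots\to j_r\to j_{r+1}=j_1$ with $r\ge1$.

Suppose there is one. Choose $M$ so that $E:=\{c\le M\}\setminus S$ meets each $A_{j_i}\times B_{j_{i+1}}$ in positive measure, and put $R:=\gamma_1+1_EP$. For $h\in L^\infty(R)$ with $0\le h\le2$, and bounded Borel $u,v$, let
\[
L(h;u,v):=\int(1_E+u\oplus v)\,h\,dR-\int u\oplus v\,d\gamma_1 .
\]
If $hR\notin\Pi$, then $\inf_{u,v}L=-\infty$. If $hR\in\Pi$, as happens for $h=1_S$, then $hR$ has finite cost and density at most $2p_1+2$. So $hR\in\cF$, and $L=(hR)(E)=0$. Thus $\max_h\inf_{u,v}L=0$.

The admissible $h$ form a weakly$^*$ compact convex set, and $L$ is affine and continuous in $h$ and in $(u,v)$ separately. By the minimax theorem \cite{Sion},
\[
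0=\inf_{u,v}\max_hL=\inf_{u,v}\Big(\int|u\oplus v|\,d\gamma_1+2\int_E(1+u\oplus v)^+dP\Big).
\]
Take a minimizing sequence $(u_k,v_k)$, and let $(\hat u_k,\hat v_k)$ be its normalization, with constants $a_j^k$. By Corollary \ref{cor:closed} with $f=0$, both $\hat u_k$ and $\hat v_k$ tend to $0$ in measure along a subsequence. On $A_j\times B_l$ we have $u_k\oplus v_k=\hat u_k\oplus\hat v_k+a_j^k-a_l^k$. Since the integral over $E$ tends to $0$,
\[
\limsup_k\big(a^k_{j_i}-a^k_{j_{i+1}}\big)\le-1,\qquad i=1,\dots,r .
\]
This is impossible, because these $r$ differences add up to $0$.

\underline{Step 2}: conclusion.

The case $r=1$ says that $c=+\infty$ a.e. on $\Omega\setminus S$. If $c$ is finite a.e., two distinct components would give $j\to l\to j$. This proves the last assertion.

Let $\cC_*(\gamma)<+\infty$. If $j\ne l$ and $j\not\to l$, then $c=+\infty$ a.e. on $A_j\times B_l$. By \eqref{eq:star}, $c_*=+\infty$ m.a.e. on this rectangle, so $\gamma(A_j\times B_l)=0$.

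If instead $j\to l$, let $J$ consist of $l$ and all indices that can be reached from $l$ by following arrows. By Step 1, $j\notin J$. Put $A=\bigcup_{i\in J}A_i$ and $B=\bigcup_{i\in J}B_i$. No arrow leaves $J$, so $\gamma(A\times B^c)=0$. As $\mu(A)=\nu(B)$, also $\gamma(A^c\times B)=0$. So again $\gamma(A_j\times B_l)=0$.
\end{proof}

\section{The limit as $\eps\to0$}\label{sec:limit}

As $\eps\downarrow0$, the functionals $\cC_\eps$ decrease to the functional $\cC_0$ that equals $\int c\,d\gamma$ on $\cF$ and $+\infty$ elsewhere. Hence
\[
m_\eps\downarrow m_0:=\inf_{\gamma\in\cF}\int c\,d\gamma .
\]
Since $c_*\le c$ a.e., we have $\cC_*\le\cC_0$. By Proposition \ref{prop:envelope}, $\cC_*$ is lower semicontinuous, so it attains its minimum on $\Pi$.

\subsection{The dual problem}

The limit potentials need not be integrable. Their dual value is defined through the following observation of Simons \cite{Sim}, which plays the same role in \cite{BS}. We write $T_t(s):=\max\{-t,\min\{s,t\}\}$.

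\begin{lemma}\label{lem:simons}
Let $w=u\oplus v$ with $u,v$ real and Borel, and let $\pi,\gamma\in\Pi$. If $w\in L^1(\pi)$ and $w^+\in L^1(\gamma)$, then $w\in L^1(\gamma)$ and $\int w\,d\gamma=\int w\,d\pi$.
\end{lemma}

\begin{proof}
The function $w^t:=T_t(u)\oplus T_t(v)$ has the same integral for all plans. Writing $w^t=T_t(u(x))-T_t(-v(y))$, we see that $(w^t)^\pm\uparrow w^\pm$ as $t\to\infty$. Apply monotone convergence.
\end{proof}

\begin{theorem}\label{thm:dual}
Let $c:X\times Y\to[0,+\infty]$ be Borel and assume \eqref{F}. Then $m_0=\min_\Pi\cC_*$. Every sequence $\eps_k\to0$ has a subsequence along which $u_{\eps_k}$ and $v_{\eps_k}$ converge in measure to real functions $u$ and $v$ with the following properties.
\begin{enumerate}
\item $u\oplus v\le c_*$ m.a.e. on $\Omega$.
\item If $\cC_*(\gamma)<+\infty$, then $u\oplus v\in L^1(\gamma)$ and $\int u\oplus v\,d\gamma=m_0$. Such a plan minimizes $\cC_*$ if and only if $u\oplus v=c_*$ $\gamma$-a.e.
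\item $u_{\eps_k}\oplus v_{\eps_k}\to u\oplus v$ in $L^1(\pi)$ for every $\pi\in\cF$.
\item If $c\in L^1(P)$, then $\Omega=X\times Y$, the potentials converge strongly in $L^1(\mu)\times L^1(\nu)$, and $\int u\,d\mu+\int v\,d\nu=\min_\Pi\cC_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w_k:=u_{\eps_k}\oplus v_{\eps_k}$.

\underline{Step 1}: an admissible pair. By Lemma \ref{lem:variation} with $\pi=\gamma_1$, the sequence $w_k$ is bounded in measure on $S$, and $(w_k-c)^+\to0$ in measure on $S$. Lemmas \ref{lem:tight} and \ref{lem:upper} give a subsequence and real functions $u,v$ such that
\[
w:=u\oplus v\le c\ \text{ a.e. on }S,\qquad(u_{\eps_k}-u)^+\to0,\qquad(v_{\eps_k}-v)^+\to0 .
\]
The limits hold in measure and, after a further extraction, a.e. In particular $\limsup_kw_k\le w$ a.e.

By Proposition \ref{prop:cycles}, $w\le c$ a.e. on $\Omega$. The function $w^+1_\Omega$ is $\omega$-l.s.c., because
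\[
\{w>t\}=\bigcup_{q\in\Q}\{u>q\}\times\{v>t-q\}.
\]
It is at most $c$ a.e., hence at most $c_*$ m.a.e. This proves (1).

\underline{Step 2}: its value. Fix $\pi\in\cF$. The functions $\min\{w_k,c\}$ are bounded above by $c\in L^1(\pi)$. By \eqref{eq:variation} and Fatou's lemma,
\[
m_0\le\limsup_k\int w_k\,d\pi=\limsup_k\int\min\{w_k,c\}\,d\pi\le\int w\,d\pi .
\]
As $w\le c$ $\pi$-a.e., it follows that $w\in L^1(\pi)$.

Let $\cC_*(\gamma)<+\infty$. By (1) and Proposition \ref{prop:cycles}, $w\le c_*$ $\gamma$-a.e. Lemma \ref{lem:simons} then gives $w\in L^1(\gamma)$ and
\[
m_0\le\int w\,d\pi=\int w\,d\gamma\le\cC_*(\gamma).
\]
Since $\min\cC_*\le\inf\cC_0=m_0$, we conclude that $\int w\,d\pi=m_0=\min\cC_*$. Statement (2) follows.

\underline{Step 3}: strong convergence. We have, $\pi$-a.e.,
\[
(w_k-w)^+\le(\min\{w_k,c\}-w)^++(w_k-c)^+ .
\]
The first term on the right tends to $0$ a.e. and is at most $c-w\in L^1(\pi)$. The second tends to $0$ in $L^1(\pi)$ by \eqref{eq:variation}. Moreover $\int(w_k-w)\,d\pi\ge m_{\eps_k}-m_0\ge0$. Therefore
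\[
\int|w_k-w|\,d\pi\le2\int(w_k-w)^+d\pi\longrightarrow0,
\]
which is (3). Taking $\pi=\gamma_1$, we get $w_k\to w$ in measure on $S$. By the last part of Lemma \ref{lem:upper}, $u_{\eps_k}\to u$ and $v_{\eps_k}\to v$ in measure.

If $c\in L^1(P)$, then $\Omega=X\times Y$ and we may take $\pi=P$. By Fubini's theorem all the potentials are integrable, and with $b_k:=\int(v_{\eps_k}-v)\,d\nu$,
\[
\|u_{\eps_k}-u+b_k\|_{L^1(\mu)}\le\|w_k-w\|_{L^1(P)}\longrightarrow0 .
\]
Convergence in measure forces $b_k\to0$, so $u_{\eps_k}\to u$ in $L^1(\mu)$. The same argument applies to $v_{\eps_k}$, and (4) follows.
\end{proof}

\subsection{The primal problem}

Applying Theorem \ref{thm:dual} to all continuous perturbations of $c$ turns convergence of the values into $\Gamma$-convergence.

\begin{theorem}\label{thm:primal}
Let $c:X\times Y\to[0,+\infty]$ be Borel and assume \eqref{F}. As $\eps\to0$, the functionals $\cC_\eps$ $\Gamma$-converge to $\cC_*$ in the narrow topology of $\Pi$. Moreover $m_\eps\to\min_\Pi\cC_*$, and every cluster point of $\gamma_\eps$ minimizes $\cC_*$.
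\end{theorem}

\begin{proof}
A decreasing family $\Gamma$-converges to the lower semicontinuous envelope of its pointwise limit \cite[Proposition 5.7]{DM}. So the $\Gamma$-limit is the envelope $\overline{\cC_0}$. It is convex because $\cC_0$ is convex.

Consider the duality between finite signed measures and $C_b(X\times Y)$, in which $\Pi$ is compact and convex. By the Fenchel--Moreau theorem, every proper convex lower semicontinuous $\Phi:\Pi\to[0,+\infty]$ satisfies
\begin{equation}\label{eq:FM}
\Phi(\gamma)=\sup_{\varphi\in C_b,\ \varphi\ge0}\Big[\inf_{\sigma\in\Pi}\Big(\Phi(\sigma)+\int\varphi\,d\sigma\Big)-\int\varphi\,d\gamma\Big].
\end{equation}
We may require $\varphi\ge0$ because constants cancel.

For such a $\varphi$, the cost $c+\varphi$ has the same set $\cF$, and $(c+\varphi)_*=c_*+\varphi$ m.a.e. by Proposition \ref{prop:envelope}. Theorem \ref{thm:dual} for this cost gives the second equality in
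\[
\inf_\sigma\Big(\overline{\cC_0}(\sigma)+\int\varphi\,d\sigma\Big)=\inf_{\sigma\in\cF}\int(c+\varphi)\,d\sigma=\min_\sigma\Big(\cC_*(\sigma)+\int\varphi\,d\sigma\Big).
\]
The first holds because $\sigma\mapsto\int\varphi\,d\sigma$ is continuous. By \eqref{eq:FM}, $\overline{\cC_0}=\cC_*$.

Finally, $\cC_*(\gamma_\eps)\le m_\eps\to\min\cC_*$, and $\cC_*$ is lower semicontinuous. So cluster points are minimizers.
\end{proof}

The whole family $\gamma_\eps$ need not converge; see \cite{Gwo}.

If $c$ is continuous with values in $[0,+\infty]$, then $c_*=c$ m.a.e. by Proposition \ref{prop:envelope}. So \eqref{F} alone implies $\Gamma$-convergence to the original problem. For integrable costs we have an exact criterion. It applies to $c'=c$ and, when $c$ is lower semicontinuous, to $c'=\tilde c$.

\begin{corollary}\label{cor:criterion}
Let $c\in L^1(P)$, and let $c':X\times Y\to[0,+\infty]$ be Borel with $c'=c$ a.e. Then $\cC_\eps$ $\Gamma$-converges to $\gamma\mapsto\int c'\,d\gamma$ if and only if $c'=c_*$ m.a.e.
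\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:primal}. Conversely, suppose that $\int c'\,d\gamma=\int c_*\,d\gamma$ on $\Pi$. Taking $\gamma=P$ gives $c'=c_*$ a.e.

By a theorem of Kellerer, a Borel set that is null for every plan is marginally null (\cite[Proposition 3.5]{Kel}; see also \cite[Lemma 2.2]{BP}). So if the conclusion fails, some plan $\gamma$ charges a set $E$ of the form $\{c'<c_*,\ c'\le M\}$ or $\{c_*<c',\ c_*\le M\}$. Let $\sigma:=\frac121_E\gamma$, with marginals $\sigma_1,\sigma_2$, and put
\[
\tau:=\frac{(\mu-\sigma_1)\otimes(\nu-\sigma_2)}{1-\sigma(E)}\le2P .
\]
Then $\sigma+\tau\in\Pi$. The integrals of $c'$ and $c_*$ are finite and equal for $\tau$, and different for $\sigma$. This is a contradiction.
\end{proof}

\begin{example}
In Example \ref{ex:main}, the function $1-1_G=\max\{c,1_{K\times Y}\}$ is $\omega$-l.s.c. and equals $c$ a.e. The sets $\{c_*>1\}$ and $\{c_*>0\}\cap G$ are $\omega$-open and $P$-null, hence marginally null. So $c_*=1-1_G$ m.a.e., and the diagonal plan shows that $\lim m_\eps=\mu(K)$.

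The limit plans do not minimize $\int\tilde c\,d\gamma$ either. By Proposition \ref{prop:potentials}, the restriction of $\gamma_\eps$ to $K\times Y$ is a product measure. This passes to any cluster point $\gamma_0$, because the mass of a rectangle is continuous on $\Pi$ (see the proof of Proposition \ref{prop:envelope}). Hence $\gamma_0(\Delta\cap(K\times Y))=0$, and $\int\tilde c\,d\gamma_0\ge\mu(K)>0$.
\end{example}

\begin{example}
Without lower semicontinuity, $c_*$ need not belong to the $L^1(P)$ class of $c$. Keep the Lebesgue marginals on $[0,1]$. Let $U\subset\R$ be open and dense, of measure $\eta<1$, and let $c(x,y)=1_{\R\setminus U}(x-y)$. Then $\int c\,dP\ge1-\eta$.

If $A,B\subset[0,1]$ have positive measure, then $t\mapsto|A\cap(B+t)|$ is continuous and not identically zero, as in Steinhaus' theorem. Its integral over $U$, which equals $P((A\times B)\cap\{c=0\})$, is therefore positive. Hence $c_*=0$ m.a.e., and the $\Gamma$-limit vanishes identically.
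\end{example}

\section{The multi-marginal case}\label{sec:MM}

Let $\rho_1,\dots,\rho_N$ be Borel probability measures on Polish spaces $X_1,\dots,X_N$. Put $Z:=\prod_iX_i$, $P:=\bigotimes_i\rho_i$ and $P^i:=\bigotimes_{j\ne i}\rho_j$, and let $\Pi$ be the set of plans with marginals $\rho_i$. For a Borel cost $c:Z\to[0,+\infty]$, the definitions of $\cC_\eps$, $\cF$, $c_*$ and $\cC_*$ are unchanged; see Appendix \ref{app:envelope}. Lemma \ref{lem:variation} and the definition of $S$ do not involve the number of factors.

Besides \eqref{F}, we assume that $c$ is finite a.e. and that there are $\delta>0$ and Borel functions $\ell_i:X_i\to[0,+\infty)$ such that, for each $i$,
\begin{equation}\label{T}\tag{$T$}
P^i\big(c(x_i,\cdot)\le\ell_i(x_i)\big)\ge\delta\ \text{ for a.e. }x_i,\qquad\lim_{t\to\infty}t\,\rho_i(\ell_i>t)=0 .
\end{equation}
Here $c(x_i,\cdot)$ is the cost with its $i$-th variable frozen.

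Every $c\in L^1(P)$ satisfies \eqref{F} and \eqref{T}: take $\delta=1/2$ and $\ell_i=2\int c(x_i,\cdot)\,dP^i$. Condition \eqref{T} also allows nonintegrable singularities. Let the $\rho_i$ be nonatomic measures on $\R^d$, and let $c=\sum_{i<j}V(x_i-x_j)$, with $V\ge0$ Borel and bounded outside each neighbourhood of $0$. Since $\sup_x\rho_i(B_r(x))\to0$ as $r\to0$, \eqref{T} holds with constant $\ell_i$.

The next two lemmas replace Proposition \ref{prop:cycles} and Lemma \ref{lem:simons}.

\begin{lemma}\label{lem:full}
If \eqref{F} holds and $c$ is finite a.e., then $P(S)=1$.
\end{lemma}

\begin{proof}
Let $z^1,\dots,z^N$ be independent random points with law $\gamma_1$. Define $b^1,\dots,b^N\in Z$ by $b^j_i:=z^{i+j}_i$, with upper indices taken modulo $N$. Each $b^j$ has law $P$, and for each $i$ the list $(b_i^j)_j$ is a permutation of $(z_i^j)_j$.

Let $E_M$ be the event that $c(b^j)\le M$ for all $j$, and let $J$ be an independent uniform index. Let $\pi$ be the law of the point that equals $b^J$ on $E_M$ and $z^J$ otherwise. Then $\pi\in\Pi$ and $\pi\le\gamma_1+1_{\{c\le M\}}P$. So $\pi\in\cF$, and $\pi(S)=1$. Thus $b^1\in S$ almost surely on $E_M$. The probability of $E_M$ tends to $1$ as $M\to\infty$.
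\end{proof}

That tails of order $o(1/t)$ prevent a constant sum from depending on the coupling was observed by Puccetti, Rigo, Wang and Wang \cite[Proposition 2.4]{PRWW}. We use the same idea.

\begin{lemma}\label{lem:tail}
Assume \eqref{T}. Let $w=\bigoplus_iu_i\le c$ a.e., with $u_i$ real and Borel, and let $\pi,\gamma\in\Pi$. If $w\in L^1(\pi)$ and $w^+\in L^1(\gamma)$, then $w\in L^1(\gamma)$ and $\int w\,d\gamma=\int w\,d\pi$.
\end{lemma}

\begin{proof}
Choose $M$ with $P^i(\sum_{j\ne i}u_j<-M)<\delta$ for all $i$. For a.e. $x_i$ we can then choose the other variables so that $w\le c\le\ell_i(x_i)$ and $\sum_{j\ne i}u_j\ge-M$. Hence $u_i\le\ell_i+M$ a.e., and $\rho_i(u_i>t)=o(1/t)$. From $-u_i=\sum_{j\ne i}u_j-w$ we also get
\[
\rho_i(u_i<-Nt)\le\pi(|w|>t)+\sum_{j\ne i}\rho_j(u_j>t)=o(1/t).
\]
Let $Q_t:=\prod_i\{|u_i|\le t\}$. For every $\sigma\in\Pi$,
\[
\Big|\sum_i\int T_t(u_i)\,d\rho_i-\int_{Q_t}w\,d\sigma\Big|\le Nt\sum_i\rho_i(|u_i|>t)\longrightarrow0 .
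\]
Thus $\int_{Q_t}w\,d\gamma-\int_{Q_t}w\,d\pi\to0$. We conclude by monotone convergence applied to $w^\pm$.
\end{proof}

An $N$-tuple is now called normalized if $\int\arctan u_i\,d\rho_i=0$ for all $i<N$.

\begin{theorem}\label{thm:MM}
Let $c:Z\to[0,+\infty]$ be Borel and finite a.e., and assume \eqref{F} and \eqref{T}.
\begin{enumerate}
\item $\cC_\eps$ $\Gamma$-converges to $\cC_*$ on $\Pi$, $m_\eps\to\min_\Pi\cC_*$, and every cluster point of $\gamma_\eps$ minimizes $\cC_*$.
\item $\gamma_\eps=e^{(\bigoplus_iu_i^\eps-c)/\eps}P$ for a unique normalized tuple $(u^\eps_i)$.
\item Every sequence $\eps_k\to0$ has a subsequence along which each $u_i^{\eps_k}$ converges in measure to a real function $u_i$. We have $\bigoplus_iu_i\le c_*$ m.a.e., and $\int\bigoplus_iu_i\,d\gamma=\min_\Pi\cC_*$ whenever $\cC_*(\gamma)<+\infty$. If $c\in L^1(P)$, the convergence is strong in $L^1(\rho_i)$.
\end{enumerate}
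\end{theorem}

\begin{proof}
By Lemma \ref{lem:full}, $S$ has full measure. We put $\Omega:=Z$, so that the conclusions of Proposition \ref{prop:cycles} hold.

Suppose that the tuples $(u_i^k)$ are normalized and that $\bigoplus_iu_i^k$ is bounded in measure. For $i<N$, apply Lemma \ref{lem:tight} to the two spaces $(X_i,\rho_i)$ and $(\prod_{j\ne i}X_j,P^i)$ with the zero cost, for which $S$ is the whole product and there is one component. It shows that $u_i^k$ is bounded in measure. By subtraction, so is $u_N^k$. Thus Lemma \ref{lem:tight} holds for $N$-tuples.

Lemma \ref{lem:upper} is stated for $N$ factors, so the existence arguments of Corollary \ref{cor:closed} and Proposition \ref{prop:potentials} apply as written. If $\bigoplus_iu_i=\bigoplus_iu_i'$ a.e., each $u_i-u_i'$ is a.e. constant by Fubini's theorem. This gives uniqueness, and (2) is proved.

The only other fact specific to two marginals in the proof of Theorem \ref{thm:dual} is Lemma \ref{lem:simons}. It is used once, in Step 2, for a sum $w$ with $w\le c$ a.e. on $S$. Lemma \ref{lem:tail} takes its place. We obtain (3) and $m_0=\min\cC_*$.

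Finally, the hypotheses are preserved when a nonnegative $\varphi\in C_b(Z)$ is added to $c$. So the proof of Theorem \ref{thm:primal} gives (1).
\end{proof}

In \eqref{T} one cannot replace $o(1/t)$ by $O(1/t)$, even for continuous costs and even if $c_*$ is replaced by some other cost. The dyadic triples in the following construction come from \cite[Example 2.6]{PRWW}. We attach labels to them so that they become expensive in entropy.

\begin{proposition}\label{prop:sharp}
For every $N\ge3$ there are marginals and a continuous cost $c:Z\to[0,+\infty)$ with the following properties.
\begin{enumerate}
\item \eqref{F} holds, $P(c>t)\le3/t$ for all $t>0$, and the first condition in \eqref{T} holds with $\sup_tt\,\rho_i(\ell_i>t)<+\infty$.
\item The $\Gamma$-limit of $\cC_\eps$ is not affine. In particular, it is not of the form $\int c'\,d\gamma$ for any Borel function $c'$ bounded below.
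\end{enumerate}
\end{proposition}

\begin{proof}
By adding one-point spaces, it suffices to treat $N=3$. On the discrete set $D:=\{0\}\cup\{\pm2^k:k\ge0\}$ let
\[
\lambda(0)=\tfrac23,\qquad\lambda(2^k)=\lambda(-2^k)=\tfrac1{12}2^{-k}.
\]
Let $\kappa$ be the law of a sequence of fair coin tosses on $\Theta:=\{0,1\}^{\mathbb N}$. Take $X_i:=D\times\Theta$ and $\rho_i:=\lambda\otimes\kappa$. For points $x_i=(a_i,\theta_i)$ put $w:=a_1+a_2+a_3$ and $s:=|a_1|+|a_2|+|a_3|$, and define
\begin{align*}
Z_0&:=\{w=0,\ a_1a_2a_3=0\},\\
Z_1&:=\{w=0,\ a_1a_2a_3\ne0,\ \theta_1\text{ and }\theta_2\text{ share their first $2s$ digits}\}.
\end{align*}
Set $c=0$ on $Z_0\cup Z_1$ and $c=s$ elsewhere. This cost is locally constant, and $|w|\le c\le s$. Since $\lambda(|a|>t)\le1/(3t)$, the tail bounds in (1) hold, with $\ell_i=|a_i|$ and $\delta=4/9$. Condition \eqref{F} is checked in Step 3. As before, the $\Gamma$-limit is $\overline{\cC_0}$.

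\underline{Step 1}: a lower bound. Let $\pi\in\cF$. Given $(a_1,a_2,a_3)$, the set $Z_1$ has conditional $P$-probability at most $4^{-s}$. So $\int e^{s1_{Z_1}}dP\le2$, and $s1_{Z_1}\in L^1(\pi)$ by \eqref{eq:young}. As $c\in L^1(\pi)$, the function $s$ is $\pi$-integrable outside $Z_0$.

The function $\sum_iT_t(a_i)$ vanishes on $Z_0$ and is at most $s$ in absolute value. Its integral is zero, because $\lambda$ is symmetric. By dominated convergence, $\int w\,d\pi=0$.

Hence the functionals $\gamma\mapsto\int(c\pm w)\,d\gamma$ lie below $\cC_0$. They are lower semicontinuous, since $c\pm w$ are continuous and nonnegative. Therefore
\begin{equation}\label{eq:pm}
\overline{\cC_0}(\gamma)\ge\int(c\pm w)\,d\gamma\qquad\text{for all }\gamma\in\Pi .
\end{equation}

\underline{Step 2}: two plans. Let $(a_1,a_2,a_3)$ be a uniformly random permutation of a random triple, equal to
\[
\begin{array}{ll}
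(2^k,2^k,-2^{k+1})&\text{with probability }2^{-k}/8\quad(k\ge0),\\
(-1,0,0)&\text{with probability }1/4,\\
(0,0,0)&\text{with probability }1/2.
\end{array}
\]
Each $a_i$ has law $\lambda$. Given the $a_i$, let $\theta_2$ copy the first $2s$ digits of $\theta_1$, and let all other digits of $\theta_1,\theta_2,\theta_3$ be independent and fair. The resulting law $\gamma^+$ belongs to $\Pi$. So does the law $\gamma^-$ obtained by changing the signs of all the $a_i$.

We have $\int c\,d\gamma^\pm=1/4$ and $\int w\,d\gamma^\pm=\mp1/4$. By \eqref{eq:pm}, $\overline{\cC_0}(\gamma^\pm)\ge1/2$.

\underline{Step 3}: their midpoint. Let $\bar\gamma:=(\gamma^++\gamma^-)/2$ and $n\ge1$. The three marginals of $1_{\{s>n\}}\bar\gamma$ equal $\sigma_n\otimes\kappa$, where $\sigma_n$ is a symmetric measure on $D\setminus\{0\}$. Its mass $\eta_n$ is at most $1/4$ and tends to $0$.

Take half the sum of the images of $\sigma_n$ under the maps sending $a$ to $(a,-a,0)$, $(0,a,-a)$ and $(-a,0,a)$. Let $\tau_n$ be the product of this measure with $\kappa^{\otimes3}$. It is concentrated on $Z_0$, and its marginals are $(\sigma_n+\frac{\eta_n}2\delta_0)\otimes\kappa$. Let $\zeta:=\delta_{(0,0,0)}\otimes\kappa^{\otimes3}$, so that $1_{\{s=0\}}\bar\gamma=\zeta/2$. Then
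\[
\pi_n:=1_{\{s\le n\}}\bar\gamma+\tau_n-\tfrac{\eta_n}2\zeta
\]
is a plan of cost $1/4$, and $\pi_n\to\bar\gamma$ in total variation.

Under $\pi_n$, the labels have conditional density at most $4^n$ with respect to $\kappa^{\otimes3}$, and a triple $(a_1,a_2,a_3)$ has probability at most $\lambda(a_1)$. So $d\pi_n/dP\le4^n/(\lambda(a_2)\lambda(a_3))$. Since $\sum_a\lambda(a)|\log\lambda(a)|<+\infty$, we get $\cH(\pi_n)<+\infty$. Thus \eqref{F} holds, and
\[
\overline{\cC_0}(\bar\gamma)\le\tfrac14<\tfrac12\le\tfrac12\big(\overline{\cC_0}(\gamma^+)+\overline{\cC_0}(\gamma^-)\big).\qedhere
\]
\end{proof}

\appendix

\section{Relaxation along measurable rectangles}\label{app:envelope}

We use the notation of Section \ref{sec:MM}, with $N\ge2$. A rectangle is a product of $N$ Borel sets. A set is marginally null if it lies in $\bigcup_i\{x:x_i\in E_i\}$ with $\rho_i(E_i)=0$. The other notions are as in the introduction.

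The $\omega$-open sets are stable under countable unions and finite intersections, and they include the open sets. A $P$-null $\omega$-open set is marginally null, since each of its rectangles has a null side. For two factors, constructions close to the following one appear in \cite{STT,BP}. The change of topology in (4) is taken from \cite{BP}.

\begin{proposition}\label{prop:envelope}
Let $c:Z\to[0,+\infty]$ be Borel. There is an $\omega$-l.s.c. function $c_*\ge0$ with $c_*\le c$ a.e., such that every $\omega$-l.s.c. $f$ with $f\le c$ a.e. satisfies $f\le c_*$ m.a.e. It is unique m.a.e. and has the following properties.
\begin{enumerate}
\item $(c+\varphi)_*=c_*+\varphi$ m.a.e. for every nonnegative $\varphi\in C_b(Z)$.
\item $\cC_*$ is narrowly lower semicontinuous on $\Pi$.
\item If $c$ is lower semicontinuous, then $c_*=c$ a.e. If $c$ is continuous, then $c_*=c$ m.a.e.
\item $\tilde c\le c_*$ m.a.e. Equality holds m.a.e. if $\tilde c$ is computed with suitable finer Polish topologies on the $X_i$, having the same Borel sets.
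\end{enumerate}
\end{proposition}

\begin{proof}
For rational $q\ge0$, let $\mathcal R_q$ be the family of rectangles on which $c>q$ a.e. It is separable for the pseudometric $d(A,B)=\sum_i\rho_i(A_i\triangle B_i)$. Let $U_q$ be the union of a countable dense subfamily.

Given $A\in\mathcal R_q$, choose $A^n$ in this subfamily with $d(A,A^n)\le2^{-n}$. By the Borel--Cantelli lemma, $\rho_i$-a.e. point of $A_i$ belongs to $A_i^n$ for all large $n$. So $A\setminus U_q$ is marginally null.

Define $c_*:=\sup_qq1_{U_q}$. Then $c_*\le c$ a.e., and $\{c_*>t\}=\bigcup_{q>t}U_q$ for $t\ge0$, so $c_*$ is $\omega$-l.s.c. If $f$ is $\omega$-l.s.c. and $f\le c$ a.e., then $\{f>q\}$ coincides m.a.e. with a countable union of members of $\mathcal R_q$. Hence $c_*\ge q$ m.a.e. on $\{f>q\}$ for every $q$, and $f\le c_*$ m.a.e. Uniqueness follows from maximality.

(1) If $f$ is $\omega$-l.s.c. and $\psi\in C_b(Z)$, then $\{f+\psi>t\}=\bigcup_{q\in\Q}\{f>q\}\cap\{\psi>t-q\}$ is $\omega$-open. Apply maximality to $c_*+\varphi$ and to $(c+\varphi)_*-\varphi$.

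(2) For a rectangle $A$, continuous functions $\varphi_i:X_i\to[0,1]$, and any $\gamma\in\Pi$,
\[
\Big|\gamma(A)-\int\prod_i\varphi_i\,d\gamma\Big|\le\sum_i\|1_{A_i}-\varphi_i\|_{L^1(\rho_i)} .
\]
The right side can be made arbitrarily small, so $\gamma\mapsto\gamma(A)$ is continuous on $\Pi$. By inclusion--exclusion, the same holds for finite unions of rectangles. Hence $\gamma\mapsto\gamma(U)$ is lower semicontinuous for $\omega$-open $U$. Now apply Fatou's lemma to $\cC_*(\gamma)=\int_0^\infty\gamma(c_*>t)\,dt$.

(3) A lower semicontinuous $c$ is $\omega$-l.s.c., so $c\le c_*$ m.a.e. If $c$ is continuous, the sets $\{c<q<c_*\}$, $q\in\Q$, are $\omega$-open and $P$-null, hence marginally null.

(4) The set $\{\tilde c>t\}$ is open and is covered by countably many balls on which $c>t$ a.e. So $\tilde c$ is lower semicontinuous and $\tilde c\le c$ a.e., whence $\tilde c\le c_*$ m.a.e. Countably many Borel sets can be made open by refining a Polish topology without changing its Borel sets \cite[Section 13.A]{Kec}. Do this for the sides of the rectangles forming the sets $U_q$. Then $c_*$ is unchanged, and the new $\tilde c$ is at least $q$ on $U_q$. So $\tilde c\ge c_*$ as well.
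\end{proof}

\section{A compactness lemma}\label{app:young}

We recall the fundamental theorem on Young measures \cite{Val}. Let $f_k$ be Borel maps from a Polish probability space $(W,\lambda)$ to a compact metric space $K$. Then a subsequence \emph{generates} a Borel family $(\alpha_z)$ of probability measures on $K$. This means that
\[
\int_E\varphi(f_k)\,d\lambda\longrightarrow\int_E\int_K\varphi\,d\alpha_z\,d\lambda(z)
\]
for all Borel $E\subset W$ and all $\varphi\in C(K)$. By the portmanteau theorem, for $O\subset K$ open and $C\subset K$ closed,
\begin{equation}\label{eq:port}
\begin{aligned}
\int_E\alpha_z(O)\,d\lambda&\le\liminf_k\lambda(E\cap\{f_k\in O\}),\\
\int_E\alpha_z(C)\,d\lambda&\ge\limsup_k\lambda(E\cap\{f_k\in C\}).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:product}
If $u_i^k:X_i\to\overline\R$ generates $(\alpha^i_{x_i})$ for each $i$, then $(u_1^k(x_1),\dots,u_N^k(x_N))$ generates $\bigotimes_i\alpha^i_{x_i}$ on $(Z,P)$.
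\end{lemma}

\begin{proof}
When $E$ is a rectangle and $\varphi$ is a product of functions of one variable, the convergence follows from Fubini's theorem. It extends to all $\varphi$ by the Stone--Weierstrass theorem. It extends to all $E$ by approximation in measure with finite disjoint unions of rectangles.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $S\subset Z$ be a Borel set carrying a plan $\sigma\ll P$, and let $f:S\to\R$ be Borel. Let $u_i^k:X_i\to\R$ be bounded in measure, put $w_k:=\bigoplus_iu_i^k$, and suppose that $(w_k-f)^+\to0$ in measure on $S$. Then there are a subsequence and real Borel functions $u_i$ such that
\[
w:=\bigoplus_iu_i\le f\ \text{ a.e. on }S,\qquad(u_i^k-u_i)^+\to0\ \text{ in measure for each }i .
\]
If moreover $w_k$ converges in measure on $S$ to a real function $g\ge w$, then $g=w$ a.e. on $S$, and $u_i^k\to u_i$ in measure for each $i$.
\end{lemma}

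\begin{proof}
Pass to a subsequence generating Young measures $\alpha^i$ on $\overline\R$. By boundedness in measure and \eqref{eq:port}, they are concentrated on $\R$. For $q\in\Q$ the hypothesis gives
\[
P\big(S\cap\{f<q\}\cap\{w_k>q\}\big)\longrightarrow0 .
\]
Apply Lemma \ref{lem:product} and \eqref{eq:port} with $E=S\cap\{f<q\}$ and $O=\{t\in\R^N:\sum_it_i>q\}$, for all $q\in\Q$. We find that, for a.e. $x\in S$, the measure $\bigotimes_i\alpha^i_{x_i}$ is concentrated on $\{\sum_it_i\le f(x)\}$. Define
\[
u_i(x_i):=\sup\big\{q\in\Q:\ \alpha^i_{x_i}((q,+\infty))>0\big\}\in(-\infty,+\infty].
\]
If $q_i<u_i(x_i)$ for all $i$, the product measure charges $\prod_i(q_i,+\infty)$, so $\sum_iq_i\le f(x)$. Hence $w\le f$ a.e. on $S$. This also holds $\sigma$-a.e., so each $u_i$ is finite $\rho_i$-a.e. We set it to $0$ on the exceptional set.

Let $\eta>0$ and $E_n:=\{(n-1)\eta\le u_i<n\eta\}$ for $n\in\mathbb Z$. By \eqref{eq:port},
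\[
\limsup_k\rho_i\big(E_n\cap\{u_i^k\ge u_i+\eta\}\big)\le\int_{E_n}\alpha^i_{x_i}([n\eta,+\infty])\,d\rho_i=0 .
\]
Summing over $n$, by dominated convergence, gives $(u_i^k-u_i)^+\to0$ in measure.

For the last assertion, note that
\[
0\le\sum_i(u_i^k-u_i)^-=\sum_i(u_i^k-u_i)^+-(w_k-w)\longrightarrow w-g\le0
\]
in measure on $S$. So $g=w$ a.e. on $S$, and each $(u_i^k-u_i)^-$ tends to $0$ in $\sigma$-measure, that is, in $\rho_i$-measure.
\end{proof}

\end{document}
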